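\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\hat}{\widehat}

\begin{document}

\title{Minimax Estimation of the Link Function in High-Dimensional Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how accurately the link function of a generalized linear model with Gaussian covariates can be estimated when the dimension $p$ grows with the sample size $n$. The main step is a reduction: two response laws that are close in a one-dimensional measurement error model cannot be distinguished by any use of the full data. For binary responses and a bounded, increasing link of smoothness $s$, we find the minimax rate for every $p=O(n)$. The one-dimensional rate persists exactly up to $p\asymp n^{(2s-1)/(2s+1)}$, and the rate is $(\log n)^{-s/2}$ when $p\asymp n$. Near the logistic link we also find the exact constant, as a function of the Bayes-optimal state evolution parameter. For Gaussian, Poisson and Laplace responses with $p\gtrsim n$, the minimax rates are faster, and they are attained by a moment-based estimator that discards the covariates.
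\end{abstract}

\maketitle

\section{Introduction}

Let $X\sim\cN_p(0,\Sigma)$, and let a response $Y$ follow the generalized linear model (GLM)
\begin{align}\label{eq:model}
\E[Y\mid X]=g(Z),\qquad Z=X^\top u,\qquad u^\top\Sigma u=1,
\end{align}
where the inverse link $g$ is increasing. We call $g$ the link, and we have absorbed the signal strength into it. For example, logistic regression with signal strength $\gamma^2$ has $g(z)=1/(1+e^{-\gamma z})$. The direction $u$ is unknown and need not be sparse. We observe $n$ independent copies of $(X,Y)$, and our main interest is the proportional regime
\begin{align}\label{eq:regime}
n,p\to\infty,\qquad p/n\to\kappa\in(0,\infty).
\end{align}

Inference in this regime is calibrated by a state evolution (SE) system whose input is $g$ \cite{SC}. Usually $g$ is taken to be known up to the scalar $\gamma$. Sawaya, Uematsu and Imaizumi \cite{SUI} observed that, for asymmetric links, $\gamma$ can be read from the moments of $Y$, whatever $p$ and $\Sigma$ are.

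That observation raises two questions. First, the method depends on the assumed shape of $g$. How well can this shape be learned, or checked, from the data? Second, the method ignores the covariates. Is that only a convenience, or can it be optimal? Both questions require a limit on everything that the $np$ covariate entries can reveal about $g$.

In this study we prove such a limit and construct estimators that reach it. The results are as follows.
\begin{itemize}
\item We bound the total variation distance between two high-dimensional GLMs by a distance in a scalar measurement error model. In the regime \eqref{eq:regime}, the noise level of the scalar model can be taken arbitrarily close to the Bayes-optimal one (Theorem~\ref{thm:reduction}).
\item We obtain the minimax rate for $g$ for all $p=O(n)$ with binary responses, and for all $p\le n/\log n$ with Gaussian or Poisson responses (Theorem~\ref{thm:rate}).
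\item We extend the moment-based method from one scalar to the whole link. For Gaussian, Poisson and Laplace responses it is rate optimal in the regime \eqref{eq:regime}, even against estimators that know $\Sigma$ and use all the covariates (Theorem~\ref{thm:moment}).
\item We obtain the exact constant for estimating a link near the logistic one, and for testing the logistic link (Theorem~\ref{thm:sharp}).
\end{itemize}

\subsection{Related Works and Comparison}

For a link of known shape, the signal strength is estimated in \cite{SC,Yad,SUI,KV,CLM}. Bellec \cite{Bel} gives inference on $u$ that does not require knowledge of the link. For a known link, the optimal accuracy of estimating $u$ is found in \cite{BKMMZ}, and posterior marginals are described in \cite{SS}. Minimax rates for linear functionals in linear models with $p>n$ are given in \cite{Lu}. None of these works studies the error of estimating $g$.

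For fixed $p$, the single-index regression function can be estimated at the one-dimensional rate \cite{GL}. In the regime \eqref{eq:regime}, the closest work is \cite{SUI2}. It treats a fitted index as a noisy measurement of $Z$, applies the deconvolution method of Fan and Truong \cite{FT}, and obtains the rate $(\log n)^{-s/2}$. Our estimator in Section~\ref{sec:deconv} is a version of theirs. The lower bound of \cite{FT} applies when the noisy index is all that is observed. We know of no earlier lower bound that shows the effect of the dimension on link estimation from the full data. As Table~\ref{tab} shows, $(\log n)^{-s/2}$ is optimal for binary responses, but not for the other three families when the family is known.

\begin{table}[h]
\centering
\caption{Minimax rates for a bounded increasing link of smoothness $s$ when $p\asymp n$.}\label{tab}
\begin{tabular}{l|ccc}
\hline
Response & Rate & Attained using & Covariance\\ \hline
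Bernoulli & $(\log n)^{-s/2}$ & $X$ and $Y$ & known, or $\kappa<1$\\
Gaussian, Poisson & $(\log\log n/\log n)^{s}$ & $Y$ only & arbitrary\\
Laplace & $n^{-s/(2s+3)}$ & $Y$ only & arbitrary\\ \hline
\end{tabular}
\end{table}

Recovering a monotone function from the marginal law of $Y$ is the subject of unlinked regression \cite{CS,RW,BDD}. The rates in the last two rows are familiar from that literature and from the estimation of mixing distributions \cite{Fan,Hen}. What is new is that they remain optimal when the high-dimensional covariates are observed and correctly paired with the responses.

Our lower bounds rest on an inequality for mixtures of product measures (Lemma~\ref{lem:swap}). Chain rules such as those of \cite{Jay,DHT} compare predictive distributions formed from two different posteriors. Lemma~\ref{lem:swap} needs only one posterior, at the price of slightly enlarging the sample. We also use moment matching, as in \cite{RW,WY}, and the method of \cite{LHV} for deriving strong converses from reverse hypercontractivity.

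\subsection{State Evolution as a Measurement Error Model}

Let $\Sigma=I_p$, and let a unit vector $\hat u$ satisfy $\hat u^\top u=\sqrt\rho$. For a new observation, $(Y,X^\top\hat u)$ has the law of $(Y,T_\rho)$, where
\begin{align}\label{eq:scalar}
T_\rho=\sqrt\rho\,Z+\sqrt{1-\rho}\,G,\qquad G\sim\cN(0,1)\text{ independent of }(Y,Z).
\end{align}
SE systems compute $\rho$ for particular estimators. Sample splitting therefore produces data from \eqref{eq:scalar}.

The difficulty is the converse. A procedure may search over $u$ and $g$ jointly, and the links that we must compare would be easy to distinguish if $u$ were known. Averaging over $u$ gives two mixtures, neither of which is close to a product measure in the regime \eqref{eq:regime}, because $u$ can be partly recovered. The usual second moment comparison with a product measure is thus unavailable.

\subsection{Notation}

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of $L^2[-1,1]$, and $\|\cdot\|_2$ for that of $L^2(\R)$. The squared Hellinger distance is $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Constants $c,C>0$ do not depend on $n$ or $p$ and may change from line to line. Throughout, $p\ge2$ and
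\[
\tau^2=\min\{1,p/n\}.
\]

\section{Preliminary}

\subsection{Generalized Linear Model}

Given $X$, the response has a density $f(y\mid Z)$ with respect to a measure $\nu$. We call $f$ a \emph{channel}. We study four families with mean $g(Z)$: Bernoulli, Poisson, $\cN(g(Z),1)$, and Laplace with density $\frac12e^{-|y-g(Z)|}$.

Fix $s\ge1$, $B\ge1$ (with $B=1$ in the Bernoulli case), and $L\ge L_0(s)$, where $L_0(s)$ is a sufficiently large constant. Let $\cG$ be the set of nondecreasing $g:\R\to[0,B]$ such that
\[
\|g\|_{C^s[-2,2]}\le L,\qquad g(z')-g(z)\ge(z'-z)/L\quad(-2\le z\le z'\le2).
\]
Here $C^s$ is the H\"older class with $\lceil s\rceil-1$ derivatives, so $s=1$ means Lipschitz. No asymmetry is assumed.

\subsection{Our Goal}

An estimator \emph{attains} the rate $\varepsilon_n$ if $\|\hat g-g\|=O_P(\varepsilon_n)$ uniformly over $g\in\cG$, $u$ and positive definite $\Sigma$. An attained rate is \emph{minimax} if, for some $c>0$,
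\[
\liminf_{n\to\infty}\ \inf_{\hat g}\ \sup_{g\in\cG,\,|u|=1}\pr(\|\hat g-g\|\ge c\varepsilon_n)>0
\]
even when $\Sigma=I_p$ is known. We seek the minimax rate as a function of $n$ and $p$.

\section{Method}

Fix a smooth even function $k$ that is supported in $[-1,1]$, equals $1$ near $0$, and is nonincreasing on $[0,1]$. Let $K$ be its inverse Fourier transform, and put $K_\omega(x)=\omega K(\omega x)$ and $\cK(x)=\int_{-\infty}^xK$.

\subsection{Deconvolution of a Fitted Index}\label{sec:deconv}

We first fit a linear index on $n_1$ observations. A bar denotes an average over these observations.
\begin{itemize}
\item If $\Sigma$ is known, let $n_1=\lfloor n/2\rfloor$, $\hat b=\Sigma^{-1}\overline{XY}$, $\hat v=p\,\overline{Y^2}/n_1$ and $\hat a^2=\hat b^\top\Sigma\hat b-\hat v$.
\item If $\Sigma$ is unknown, let $n_1=\lfloor(n+p)/2\rfloor$, let $\hat b$ be the least squares estimator, and let $\hat s^2$ be its residual sum of squares divided by $n_1-p$. Put $\hat v=p\hat s^2/(n_1-p)$ and $\hat a^2=\overline{Y^2}-\hat s^2$.
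\end{itemize}
If the expression for $\hat a^2$ is not positive, set $\hat a=1$. With $T_i=X_i^\top\hat b/\hat a$ and $\hat\sigma^2=\hat v/\hat a^2$, define
\begin{align}\label{eq:gD}
\hat g_{\rm D}(x)=\frac1{2\pi\phi(x)}\int k(\xi/\omega)\,e^{\hat\sigma^2\xi^2/2}\,\frac1{n-n_1}\sum_{i>n_1}Y_ie^{\ii\xi(T_i-x)}\,d\xi .
\end{align}
The cutoff is $\omega=\min\{n^{1/(2s+1)},\,c\,\tau^{-1}\log^{1/2}(e+n\tau^{2s+1})\}$ for a small constant $c$.

\subsection{Moment-Based Estimation of the Link}

The distribution function $F$ of $g(Z)$ satisfies $F(g(z))=\Phi(z)$ for $|z|<2$. We estimate $F$ from the responses and invert this relation.

Let $P_j$ be the monic Hermite polynomial in the Gaussian case, and let $P_j(y)=y(y-1)\cdots(y-j+1)$ in the Poisson case. Then $\hat m_j=n^{-1}\sum_iP_j(Y_i)$ is unbiased for $\E g(Z)^j$. Set
\[
\hat F(y)=\sum_{j=0}^J\frac{(-\omega)^j}{j!}\cK^{(j)}(\omega y)\,\hat m_j,\qquad J=\Big\lfloor\frac{\log n}{4\log\log n}\Big\rfloor,\qquad\omega=\frac J{e^2B}.
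\]
In the Laplace case, set
\[
\hat F(y)=\frac1n\sum_{i=1}^n(\cK-\omega^2\cK'')\big(\omega(y-Y_i)\big),\qquad\omega=n^{1/(2s+3)}.
\]
In all three cases we invert by rearrangement \cite{CFG}:
\begin{align}\label{eq:gM}
\hat g_{\rm M}(z)=\int_0^B1\{\hat F(y)<\Phi(z)\}\,dy .
\end{align}

\section{Theory}

\subsection{Reduction to the Measurement Error Model}

Let $\bar P_f$ be the law of the $n$ observations when the channel is $f$, $\Sigma=I_p$, and $u$ is uniform on the unit sphere. For channels $f_0,f_1$ with $f_0(y\mid z)\ge q(y)>0$, put $\Delta(y,z)=f_1(y\mid z)-f_0(y\mid z)$ and
\[
D(\rho)=\int\frac{\E\big[\E[\Delta(y,Z)\mid T_\rho]^2\big]}{q(y)}\,\nu(dy).
\]
This is a distance of chi-squared type between the two laws of a single pair $(Y,T_\rho)$.

For a channel $f_*$, define the best achievable squared correlation by
\begin{align}\label{eq:rstar}
r_*=\inf_{\epsilon>0}\ \limsup_{p\to\infty}\ \sup_{\hat u}\,(\E\,\hat u^\top u)^2,
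\end{align}
where $u$ is uniform and $\hat u$ ranges over unit vectors computed from $\lceil(1+\epsilon)p/\kappa\rceil$ observations with channel $f_*$.

\begin{theorem}\label{thm:reduction}
The inequality
\begin{align}\label{eq:main}
\TV(\bar P_{f_0},\bar P_{f_1})^2\le Cn\big\{D(\rho)+e^{-c\min(n,p)}D(1)\big\}
\end{align}
holds in each of the following cases.
\begin{enumerate}
\item[(i)] Both channels satisfy $\chi^2(f_j(\cdot\mid z),f_j(\cdot\mid z'))\le\Lambda(z-z')^2$ for all $z,z'$, and $\rho=1-c\tau^2$. Here $n$ and $p$ are arbitrary, and $c\le1/2$ and $C$ depend only on $\Lambda$.
\item[(ii)] The regime \eqref{eq:regime} holds, $n$ is large, and $\rho\in(r_*,1)$ is fixed. Here $f_*$ is a fixed channel with $\int\sup_zf_*(y\mid z)\,\nu(dy)<\infty$ and $\E[Z\mid Y]\not\equiv0$, and the channels $f_0,f_1$ depend on $n$ and satisfy $\E\chi^2(f_j(\cdot\mid Z),f_*(\cdot\mid Z))\to0$.
\end{enumerate}
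\end{theorem}

The channels need not be within $n^{-1/2}$ of each other. In several applications below their distance is a negative power of $\log n$.

\subsection{Minimax Rate as a Function of the Dimension}

\begin{theorem}\label{thm:rate}
Suppose that $\Sigma$ is known and $p=O(n)$, or that $\Sigma$ is unknown and $\limsup p/n<1$. For any response family with $\E[Y^4\mid X]$ bounded, $\hat g_{\rm D}$ attains the rate
\begin{align}\label{eq:rate}
\varepsilon_{n,p}=n^{-s/(2s+1)}+\bigg(\frac{p/n}{\log\big(e+n(p/n)^{s+1/2}\big)}\bigg)^{s/2}.
\end{align}
This rate is minimax for Bernoulli responses throughout the stated range. It is minimax for Gaussian and Poisson responses when $p\le n/\log n$.
\end{theorem}

Thus the link can be estimated at the rate available for known $u$ if and only if $p=O(n^{(2s-1)/(2s+1)})$. For $s>1$ this allows much larger dimensions than $p\asymp n^{1/(2s+1)}$, the point at which the error $\sqrt{p/n}$ in the direction reaches $n^{-s/(2s+1)}$.

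\subsection{Optimality of the Moment-Based Estimator}

\begin{theorem}\label{thm:moment}
For every $p$ and $\Sigma$, the estimator $\hat g_{\rm M}$ attains the following rates.
\begin{enumerate}
\item[(i)] For Gaussian or Poisson responses, $(\log\log n/\log n)^s$. This rate is minimax if $p\ge n/(\log n)^a$ for some $a<1$.
\item[(ii)] For Laplace responses, $n^{-s/(2s+3)}$. This rate is minimax if $\liminf p/n>0$.
\end{enumerate}
\end{theorem}

For these families, the covariates do not improve the rate at any $\kappa>0$, however small. The Bernoulli family is different because its marginal law determines only $\E g(Z)$.

\subsection{Exact Constant for the Logistic Link}

Let $g_0(z)=1/(1+e^{-\gamma z})$ with $\gamma>0$. By Lemma~\ref{lem:SE}, the value $r_*$ for this link is the unique solution $r\in(0,1)$ of the SE equation
\begin{align}\label{eq:SE}
\E\,\Var(Z\mid Y,T_r)=(1-r)(1-\kappa r).
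\end{align}
Fix an integer $s\ge2$, any $L>0$, and a sequence $d_n\to0$ with $d_n(\log n)^{s/2}\to\infty$. Let $\mathcal S_n$ be the set of nondecreasing $g:\R\to[0,1]$ with $\|(g-g_0)^{(s)}\|_2\le L$ and $\|g-g_0\|_2\le d_n$. Define
\[
\vartheta(r)=\tfrac12\sqrt{1-r^2}\,\operatorname{arcosh}(1/r),\qquad\varepsilon_n^*=L\bigg(\frac{\vartheta(r_*)}{\log n}\bigg)^{s/2}.
\]

\begin{theorem}\label{thm:sharp}
Consider Bernoulli responses with known $\Sigma$ in the regime \eqref{eq:regime}.
\begin{enumerate}
\item[(i)] The quantity $\inf_{\hat g}\sup_{g\in\mathcal S_n,u}\pr(\|\hat g-g\|\ge t\varepsilon_n^*)$ tends to $0$ if $t>1$, and has lower limit at least $1/2$ if $t<1$.
\item[(ii)] For testing $g=g_0$ against $\{g\in\mathcal S_n:\|g-g_0\|\ge t\varepsilon_n^*\}$ with $u$ unknown, the minimax sum of the two error probabilities tends to $0$ if $t>1$ and to $1$ if $t<1$.
\end{enumerate}
\end{theorem}

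\section{Conclusion}

We have shown that the scalar model behind state evolution limits what any procedure can learn about the link. This gives minimax rates across dimensions and an exact constant for logistic regression. It also shows that, for three response families, discarding the covariates costs nothing in rate once $p$ is proportional to $n$.

The results assume Gaussian covariates and bounded links, and Theorem~\ref{thm:moment} assumes a known dispersion. We have not determined the exact rate for Gaussian and Poisson responses in the narrow range of $p$ between Theorems~\ref{thm:rate} and~\ref{thm:moment}, nor for Laplace responses with $p=o(n)$. The estimators \eqref{eq:gD} and \eqref{eq:gM} are explicit, but the one that attains the constant in Theorem~\ref{thm:sharp} uses an exhaustive search.

\appendix

\section{Supporting Information}

\subsection{An Inequality for Mixtures}

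Let $(P_u^0)$ and $(P_u^1)$ be two dominated families of distributions, and let $u\sim\Pi$. Let $\Pi_{ij}$ be the posterior of $u$ given $i$ draws from $P_u^1$ and $j$ draws from $P_u^0$, and put
\[
\eta(i,j)=\E\,H^2\Big(\int P_u^1\,\Pi_{ij}(du),\ \int P_u^0\,\Pi_{ij}(du)\Big).
\]
The same posterior appears in both arguments.

\begin{lemma}\label{lem:swap}
Let $\mathsf N_t,\mathsf N'_{t'}$ be independent Poisson variables with means $t,t'$. For every $\epsilon>0$,
\[
\TV\Big(\int(P_u^0)^{\otimes n}d\Pi,\int(P_u^1)^{\otimes n}d\Pi\Big)^2\le16(1+\epsilon^{-1})\int_0^n\E\,\eta\big(\mathsf N_t,\mathsf N'_{(1+\epsilon)(n-t)}\big)\,dt .
\]
\end{lemma}

\begin{proof}
Let $\theta$ be uniform on $\{0,1\}$ and independent of $u$. Given $(\theta,u)$, draw independent observations of two types: the first from $P_u^\theta$ and the second from $P_u^0$. Let $\pi=\pi_{ij}$ be the probability that $\theta=1$ given $i$ observations of the first type and $j$ of the second, and put $V(i,j)=\Var(\pi_{ij})$. Then $V(0,j)=0$. The total variation distance in the lemma equals $\E|2\pi_{n0}-1|$, so its square is at most $4V(n,0)$.

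Given these observations and $\theta=0$, a new observation of either type has the same predictive density $h_0$. Given $\theta=1$, the two types have predictive densities $h_1$ and $h_1'$, and $\E[\pi H^2(h_1,h_1')]=\eta(i,j)/2$. Put
\[
\Gamma(x,y)=\frac{\pi(1-\pi)(x-y)}{\sqrt{\pi x+(1-\pi)y}}.
\]
Bayes' rule and the orthogonality of martingale increments give
\[
V(i+1,j)-V(i,j)=\E\int\Gamma(h_1,h_0)^2,\qquad V(i,j+1)-V(i,j)=\E\int\Gamma(h_1',h_0)^2 .
\]
With $S=\pi t^2+(1-\pi)y$ and $t\ge0$, we have
\[
0\le\partial_t\Gamma(t^2,y)=\frac{\pi t}{\sqrt S}\cdot\frac{(1-\pi)\{\pi t^2+(2-\pi)y\}}S\le2\sqrt\pi .
\]
Hence $\E\int\{\Gamma(h_1,h_0)-\Gamma(h_1',h_0)\}^2\le2\eta(i,j)$, and therefore
\[
V(i+1,j)-V(i,j)\le(1+\epsilon)\{V(i,j+1)-V(i,j)\}+2(1+\epsilon^{-1})\eta(i,j).
\]
The partial derivatives of $W(t,t')=\E V(\mathsf N_t,\mathsf N'_{t'})$ are the expectations of these two differences. It follows that
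\[
\frac d{dt}W\big(t,(1+\epsilon)(n-t)\big)\le2(1+\epsilon^{-1})\,\E\,\eta\big(\mathsf N_t,\mathsf N'_{(1+\epsilon)(n-t)}\big).
\]
Integrate over $[0,n]$ and use $W(0,\cdot)=0$. Finally, $V(\cdot,0)$ is nondecreasing and $\pr(\mathsf N_n\ge n)\ge1/2$, so $V(n,0)\le2W(n,0)$.
\end{proof}

\subsection{Limits on Estimating the Direction}

Here $\Sigma=I_p$, $u$ is uniform on the sphere, and estimators are possibly randomized unit vectors. A \emph{mixed sample} has $i$ observations with channel $f_1$ and $j$ with channel $f_0$.

\begin{lemma}\label{lem:ball}
In case (i) of Theorem~\ref{thm:reduction}, there is $c>0$ such that every estimator from a mixed sample of size at most $3n$ satisfies $\pr(|\hat u^\top u|>1-c\tau^2)\le e^{-p}$.
\end{lemma}

\begin{proof}
Generate $u$ by drawing $u_0$ uniformly and then drawing $u$ uniformly from the cap of geodesic radius $\tau$ around $u_0$. Under $u_0$, the likelihood ratio of $u$ to $u_0$ has second moment at most $(1+\Lambda\tau^2)^{3n}\le e^{3\Lambda p}$.

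If the data are generated from $u_0$, then $\hat u$ and $u$ are independent given $u_0$. For $c'<1$, the event $|\hat u^\top u|>\cos(c'\tau)$ then has probability at most
\[
2\int_0^{c'\tau}\sin^{p-2}t\,dt\Big/\int_0^\tau\sin^{p-2}t\,dt\le2(2c')^{p-1}.
\]
By the Cauchy--Schwarz inequality, its true probability is at most $\{2(2c')^{p-1}e^{3\Lambda p}\}^{1/2}$. This is at most $e^{-p}$ for small $c'$.
\end{proof}

\begin{lemma}\label{lem:select}
Let $|\zeta|\le1$ and $a=\E[Z\zeta(Y)]>0$. Given unit vectors $v_1,\dots,v_M$ and $N$ new observations, let $\hat v$ maximize $v_l^\top\sum_i\zeta(Y_i)X_i$. Then
\[
\E\big[\max_lv_l^\top u-\hat v^\top u\big]\le Ca^{-1}\sqrt{\log(2M)/N}.
\]
\end{lemma}

\begin{proof}
We have $\E[\zeta(Y)X]=au$. Each variable $v_l^\top\{N^{-1}\sum_i\zeta(Y_i)X_i-au\}$ is sub-Gaussian with variance proxy $C/N$. Apply the maximal inequality.
\end{proof}

\begin{lemma}\label{lem:strong}
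In case (ii) of Theorem~\ref{thm:reduction}, there are $\epsilon,c>0$ such that the following holds for large $n$. If $u'$ is a posterior draw given a mixed sample of size at most $(1+2\epsilon)n$, then $\pr(|u^\top u'|>\rho)\le e^{-cn}$.
\end{lemma}

\begin{proof}
Fix $t\in(\sqrt{r_*},\sqrt\rho)$. Choose $\epsilon$ so that the upper limit in \eqref{eq:rstar}, with $4\epsilon$ in place of $\epsilon$, is less than $t^2$. Put $N=\lfloor(1+2\epsilon)n\rfloor$.

\textbf{Step 1: Estimators.} We claim that every estimator from $N$ observations with channel $f_*$ satisfies $\pr(\hat u^\top u\ge t)\le e^{-cn}$. If not, this probability is $e^{-o(n)}$ along a subsequence. By rotating the covariates at random and rotating the estimate back, we may assume that it is the same for every $u$.

Let $h_u\in[0,1]$ be the probability that $\hat u^\top u\ge t$ given the data. For $\lambda\in(0,1)$, let $\mathcal T$ be the Markov operator that independently replaces each observation, with probability $\lambda$, by a new draw from its law $P_u$. Reverse hypercontractivity for product measures \cite{MOS,LHV} states that $\E\log\mathcal Th\ge\lambda^{-1}\log\E h^\lambda$ for $h\ge0$. Since $h_u^\lambda\ge h_u$, the nonnegative variable $-\log\mathcal Th_u$ has mean $o(n)$. Thus $\mathcal Th_u\ge e^{-\lambda N}$ with probability tending to one.

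Put $B_*=\int\sup_zf_*\,d\nu$. Then $P_u\le B_*Q$ for a distribution $Q$ that does not depend on $u$. Hence $\mathcal T\le(1-\lambda+\lambda B_*)^N\mathcal T'$, where $\mathcal T'$ is a Markov operator that does not depend on $u$. With probability tending to one, $\mathcal T'h_u\ge e^{-\lambda B_*N}$.

Perturb the data by $\mathcal T'$ independently $\lceil e^{2\lambda B_*N}\rceil$ times, and apply $\hat u$ to each result. With probability tending to one, the resulting list contains a vector $v$ with $v^\top u\ge t$. Apply Lemma~\ref{lem:select} with $\lceil\epsilon n\rceil$ new observations and $\zeta(y)=\operatorname{sign}\E[Z\mid Y=y]$. It gives an estimator with
\[
\E\,\hat v^\top u\ge t-C\sqrt{\lambda/\epsilon}-o(1).
\]
For small $\lambda$ this contradicts the choice of $\epsilon$, which proves the claim.

The likelihood ratio of a mixed sample to a sample with channel $f_*$ has second moment $e^{o(n)}$. By the Cauchy--Schwarz inequality, the claim also holds for mixed samples, with a smaller $c$.

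\textbf{Step 2: Posterior draws.} Let $P=\pr(\pm u^\top u'>\rho)$ for either fixed sign. Take $2m$ independent posterior draws $v_1,\dots,v_m,v_1',\dots,v_m'$. By repeated use of Jensen's inequality, all $m^2$ pairs satisfy $\pm v_i^\top v_j'>\rho$ with probability at least $P^{m^2}$.

On this event one of the two averages, say $\bar v$, has norm greater than $\sqrt\rho$. Then $v_i^\top\bar v/|\bar v|>\sqrt\rho$ for some $i$. The direction $v_{-i}$ of $\sum_{j\ne i}v_j$ differs from $\bar v/|\bar v|$ by at most $2/(m\sqrt\rho)$. Hence $v_i^\top v_{-i}\ge t$ if $m$ is a large enough constant. Given the data, $v_i$ has the law of $u$ and is independent of $v_{-i}$, so Step 1 applies to the estimator $v_{-i}$. We obtain $P^{m^2}\le2me^{-cn}$.
\end{proof}

\subsection{SE Equation for the Logistic Link}

\begin{lemma}\label{lem:SE}
For the logistic link, \eqref{eq:SE} has a unique solution $r\in(0,1)$, and $r=r_*$. There is a rotation equivariant estimator with $\hat u^\top u\to\sqrt{r_*}$ in probability.
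\end{lemma}

\begin{proof}
Write $V_r=\Var(Z\mid Y,T_r)$ and $x=r/(1-r)$. The likelihood is log-concave, so $V_r\le1/(1+x)$ by the Brascamp--Lieb inequality. Also $\frac d{dx}\E V_r=-\E V_r^2$ \cite{GWSV}. Hence $\E V_r/(1-r)=(1+x)\E V_r$ is nondecreasing. Integration by parts gives
\[
\frac{\E V_r}{1-r}=1-(1-r)I(r),\qquad I(r)=\E\big[\E[\partial_z\log f(Y\mid Z)\mid Y,T_r]^2\big]\in(0,\gamma^2].
\]
This ratio is less than $1$ at $r=0$ and tends to $1$ as $r\to1$. It therefore meets $1-\kappa r$ exactly once, at a point that is continuous in $\kappa$.

Now replace $u$ by $\beta\sim\cN_p(0,I_p/p)$. Theorems 1 and 2 of \cite{BKMMZ} state that, if the replica-symmetric variational problem has a unique optimizer, then $|\beta^\top\beta'|$ converges to it in probability, where $\beta'$ is a posterior draw. Every optimizer is a fixed point of state evolution, which for this prior reads $\kappa r/(1-r)=I(r)$. This is \eqref{eq:SE}, so $|\beta^\top\beta'|\to r$.

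The posterior covariance is at most $I_p/p$, again by the Brascamp--Lieb inequality. The posterior mean $\bar\beta$ thus satisfies $|\bar\beta|^2\to r$, and $\hat u^\top\beta=\hat u^\top\bar\beta+o_P(1)$ for every estimator. With $u=\beta/|\beta|$, we get $\hat u^\top u\le\sqrt r+o_P(1)$, with equality for $\hat u=\bar\beta/|\bar\beta|$.

The event $||\beta|-1|\le n^{-1/2}$ has probability bounded away from zero. On it, the likelihood ratio of $u$ to $\beta$ has bounded second moment. Both conclusions therefore hold when the data are generated from $u$. Continuity in $\kappa$ gives $r=r_*$.
\end{proof}

\section{Proofs of Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
We may assume $D(1)<\infty$. Expanding $\Delta(y,\cdot)$ in Hermite polynomials shows that $D$ is a power series with nonnegative coefficients, and that for unit vectors $u,u'$,
\[
\int\frac{\E_X[\Delta(y,X^\top u)\Delta(y,X^\top u')]}{q(y)}\,\nu(dy)=D(u^\top u').
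\]
Apply Lemma~\ref{lem:swap}, with $P_u^j$ the law of one observation under $f_j$. Since $f_0\ge q$,
\[
\eta(i,j)\le\E\int\frac{\{\int\Delta(y,X^\top u)\,\Pi_{ij}(du)\}^2}{q(y)}\,\nu(dy)=\E D(u^\top u')\le D(\rho)+D(1)\,\pr(|u^\top u'|>\rho),
\]
where $u$ is the true direction and $u'$ is a posterior draw. The same identity gives $\eta(i,j)\le D(1)$.

If $i+j\le(1+2\epsilon)n$, the last probability is bounded by Lemma~\ref{lem:ball} with $\epsilon=1$ in case (i), and by Lemma~\ref{lem:strong} in case (ii). The total count in Lemma~\ref{lem:swap} is Poisson with mean at most $(1+\epsilon)n$, so it exceeds $(1+2\epsilon)n$ with probability at most $e^{-cn}$. This proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Put $\alpha=n\tau^{2s+1}$, and note that $\alpha\le p$.

\textbf{Upper bound.} Condition on the first $n_1$ observations. By Lemma~\ref{lem:index}, $T_i=\mu Z_i+\sigma G_i$, where $\mu-1=O_P(n^{-1/2})$ and $d:=\hat\sigma^2-\sigma^2=O_P(\sqrt p/n)$. In particular,
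\[
d\omega^2=O_P\big(\log(e+p)/\sqrt p\big)=O_P(1).
\]
The conditional mean of $\phi\hat g_{\rm D}$ is $\tilde K_\omega*h$. Here $h(x)=\mu^{-1}(g\phi)(x/\mu)$, and $\tilde K_\omega$ has Fourier transform $k(\xi/\omega)e^{d\xi^2/2}$.

The kernel $\tilde K_\omega$ has integral $1$, and each of its moments of positive order is $O(|d|)$. When $d\omega^2$ is bounded, $\int|t|^s|\tilde K_\omega(t)|\,dt\le C\omega^{-s}$. The function $h$ is bounded on $\R$ and has bounded $C^s$ norm on $[-3/2,3/2]$. For $|x|\le1$, its Taylor remainder at $x+t$ is therefore at most $C|t|^s$ for all real $t$. The bias on $[-1,1]$ is thus
\[
O_P(\omega^{-s}+|d|+|\mu-1|)=O_P(\omega^{-s}).
\]

By Plancherel's theorem, the integrated variance is at most $C\omega e^{\hat\sigma^2\omega^2}/n$. With probability tending to one, $\hat\sigma^2\le C\tau^2$, and then $e^{\hat\sigma^2\omega^2}\le(e+\alpha)^{1/2}$ if the constant in $\omega$ is small. The ratio of the variance to $\omega^{-2s}$ is at most
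\[
C(e+\alpha)^{1/2}\min\{1,\alpha^{-1}\log^{s+1/2}(e+\alpha)\}\le C.
\]
Since $\omega^{-s}\asymp\varepsilon_{n,p}$, the upper bound follows.

\textbf{A family of links.} Let $g_\circ(z)=\frac12+\frac18\max\{-2,\min(z,2)\}$. Take an integer $J\ge1$, a width $w\in(0,1]$, and the function $\psi$ of Lemma~\ref{lem:bump}. Choose $M=\lfloor1/w\rfloor$ disjoint intervals $(z_l-w,z_l+w)$ in $[-1,1]$, and set
\begin{align}\label{eq:cube}
g_v(z)=g_\circ(z)+\delta\sum_{l=1}^Mv_l\,\psi\Big(\frac{z-z_l}w\Big),\qquad v\in\{\pm1\}^M,\qquad\delta=c_1(w/J)^s .
\end{align}
For small $c_1$, these links lie in $\cG$, are $1$-Lipschitz and take values in $[1/8,7/8]$. Also $\delta\le w/2$.

Suppose that sign vectors differing in one place give mixtures within total variation distance $1/2$. By Assouad's lemma, every estimator of $v$ then makes at least $M/4$ errors in expectation for some $v$. It thus makes at least $M/8$ errors with probability at least $1/8$. Taking the link in \eqref{eq:cube} nearest to $\hat g$, we obtain the lower bound $c\delta$.

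Let $\mathsf f(\mu)$ be the response density with mean $\mu$. Put $q=\min_{1/8\le\mu\le7/8}\mathsf f(\mu)$ and $\|h\|_q^2=\int|h|^2/q\,d\nu$. In all four families, $\|\mathsf f(\mu)-\mathsf f(\mu')\|_q\le C|\mu-\mu'|$ on this interval. Hence Theorem~\ref{thm:reduction}(i) applies, and neighboring sign vectors have $D(1)\le C\delta^2w$. The function $\E[\Delta(y,Z)\mid T_\rho=t]$ is the convolution of $\Delta(y,\cdot)$ with the $\cN(0,1-\rho)$ density, evaluated at $\sqrt\rho\,t$. By Plancherel's theorem,
\begin{align}\label{eq:fourier}
D(\rho)\le C\int\|\hat\Delta(\cdot,\xi)\|_q^2\,e^{-c\tau^2\xi^2}d\xi,\qquad\hat\Delta(y,\xi)=\int\Delta(y,z)e^{\ii\xi z}dz .
\end{align}

\textbf{Bounding $D(\rho)$.} In the Bernoulli, Gaussian and Poisson families, $\mathsf f$ is entire, and direct calculation gives $\|\mathsf f(\mu)\|_q\le Ce^{C|\mu|^2}$ for complex $\mu$. Cauchy's formula gives the same bound for $\mathsf f'$. For neighbors that differ in place $l$, put $\mu_l=g_\circ(z_l)$ and
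\[
\Theta(\lambda)=w\int_{-1}^1\Big\{\mathsf f\big(\mu_l+\lambda(\tfrac{wx}8+\delta\psi(x))\big)-\mathsf f\big(\mu_l+\lambda(\tfrac{wx}8-\delta\psi(x))\big)\Big\}e^{\ii\lambda\xi wx}dx .
\]
Then $\|\Theta(1)\|_q=\|\hat\Delta(\cdot,\xi)\|_q$. The coefficient of $\lambda^m$ in $\Theta$ is a combination of the integrals $\int x^j\psi^{m-j}$ with $m-j$ odd. By Lemma~\ref{lem:bump} it vanishes for $m\le J$. The maximum principle, applied to $\Theta(\lambda)/\lambda^{J+1}$ on $|\lambda|\le R$ with $R\ge1$, gives
\[
\|\Theta(1)\|_q\le Cw\delta R^{-J}\exp(CR^2w^2+Rw|\xi|).
\]
Insert this in \eqref{eq:fourier} with $R=\tau\sqrt J/w$. Whenever $w\le\tau\sqrt J$, we obtain
\begin{align}\label{eq:Dbound}
D(\rho)\le C\,\frac{w^2\delta^2}\tau\Big(\frac{C_1w^2}{\tau^2J}\Big)^J .
\end{align}

\textbf{Choice of parameters.} First take $J=1$ and $w=n^{-1/(2s+1)}$. Then $nD(\rho)\le nD(1)\le Cc_1^2$. For small $c_1$, \eqref{eq:main} gives the first term of \eqref{eq:rate}.

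Next let $p\le n/\log n$. Take $J=\lceil\log(e+\alpha)\rceil$ and $w=c_2\tau\sqrt J$, where $c_2\le1$ is so small that $w\le1$ and $C_1c_2^2\le e^{-1}$. By \eqref{eq:Dbound},
\[
nD(\rho)\le Cc_1^2\,\alpha J^{1-s}e^{-J}\le Cc_1^2 .
\]
Since $\delta\le c_1\tau$, we also have $ne^{-cp}D(1)\le Cc_1^2pe^{-cp}\le Cc_1^2$. Here $\delta\asymp(\tau^2/J)^{s/2}$, which is the second term of \eqref{eq:rate}.

It remains to treat Bernoulli responses with $n/\log n<p=O(n)$, where $\log(e+\alpha)\asymp\log n$. Use the two links
\[
g_\pm(z)=\tfrac14+\tfrac12\Phi(z)\pm c_1\omega^{-s}e^{-z^2}\cos(\omega z),\qquad\omega=C_2\sqrt{\log n}/\tau .
\]
For small $c_1$ they lie in $\cG$ and satisfy the condition of Theorem~\ref{thm:reduction}(i). We have $|\hat\Delta(y,\xi)|\le Ce^{-(|\xi|-\omega)^2/4}$, so \eqref{eq:fourier} gives $D(\rho)\le Ce^{-c\tau^2\omega^2}\le n^{-2}$ for large $C_2$. The total variation distance tends to zero, while $\|g_+-g_-\|\asymp\omega^{-s}$.
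\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moment}]
\textbf{Inversion.} Put $F_\omega(y)=\E\cK(\omega(y-g(Z)))=(K_\omega*F)(y)$. On $(g(-2),g(2))$, the function $F=\Phi\circ g^{-1}$ has bounded $C^s$ norm and slope bounded below. Hence $|F_\omega-F|\le C\omega^{-s}$ on $[g(-3/2),g(3/2)]$.

The function $k$ is a mixture of indicators of symmetric intervals, so $\cK$ is a mixture of the functions $\frac12+\frac1\pi\mathrm{Si}(t\,\cdot)$, where $\mathrm{Si}$ is the sine integral. Thus $-0.1\le\cK\le1.1$. For $y\le g(-3/2)$, it follows that
\[
F_\omega(y)\le1.1\,\Phi(-1.4)+o(1)\le\Phi(-1)-c .
\]
Likewise, $F_\omega(y)\ge\Phi(1)+c$ for $y\ge g(3/2)$. Consequently, for $|z|\le1$ and $y\in[0,B]$,
\[
\{F_\omega(y)-\Phi(z)\}\operatorname{sign}(y-g(z))\ge c|y-g(z)|-C\omega^{-s}.
\]

Let $W_z$ be the set of $y\in[0,B]$ for which $1\{\hat F(y)<\Phi(z)\}\ne1\{y<g(z)\}$. On $W_z$ we have $|y-g(z)|\le d(y):=C(\omega^{-s}+|\hat F(y)-F_\omega(y)|)$. Moreover,
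\[
|\hat g_{\rm M}(z)-g(z)|^2\le\operatorname{Leb}(W_z)^2\le4\int_{W_z}|y-g(z)|\,dy .
\]
For each $y$, the set of $z\in[-1,1]$ with $|y-g(z)|\le d(y)$ has length at most $2Ld(y)$. Integrating over $z$ gives
\begin{align}\label{eq:invert}
\|\hat g_{\rm M}-g\|\le C\big(\omega^{-s}+\|\hat F-F_\omega\|_{L^2[0,B]}\big).
\end{align}

\textbf{Upper bounds.} In case (i), all derivatives of $\cK$ of positive order are bounded by $1$. Taylor's theorem gives
\[
|\E\hat F-F_\omega|\le(B\omega)^{J+1}/(J+1)!\le e^{-J}.
\]
When the mean is $\mu$, the second moment of $P_j(Y)$ is $\sum_i\binom ji^2i!\,\mu^{2j-2i}$ in the Gaussian case and $\sum_i\binom ji^2i!\,\mu^{2j-i}$ in the Poisson case. Both are at most $j!\,(2B)^{2j}$. The standard deviation of $\hat F(y)$ is therefore at most $C^J\sqrt{J!/n}=O(n^{-1/4})$, and \eqref{eq:invert} gives the rate $J^{-s}$.

In case (ii), a Laplace response with mean $\mu$ satisfies $\E(h-h'')(Y)=h(\mu)$ for smooth $h$ with bounded derivatives. Hence $\E\hat F=F_\omega$. The density of $Y$ is bounded, so $\Var\hat F(y)\le C\omega^3/n=C\omega^{-2s}$. Apply \eqref{eq:invert}.

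\textbf{Lower bounds.} We use the links \eqref{eq:cube}. The last term of \eqref{eq:main} is negligible in both cases. In case (i), take $w=1$ and $J=\lceil C_2\log n/\log\log n\rceil$. We may assume $a\ge0$, and then $\tau^2J/C_1\ge(\log n)^{(1-a)/2}$ for large $n$. By \eqref{eq:Dbound}, $nD(\rho)\to0$ if $C_2$ is large. Here $\delta\asymp J^{-s}$.

In case (ii), take $J=1$, so that $\int\psi=0$. If $|y-\mu_l|\le w$, then $|\hat\Delta(y,\xi)|\le C\delta w$. If $|y-\mu_l|>w$, then $y-g_v(z)$ has constant sign on the $l$th interval, and
\[
|\hat\Delta(y,\xi)|=we^{-|y-\mu_l|}\Big|\int_{-1}^1e^{\pm wx/8+\ii\xi wx}\sinh(\delta\psi(x))\,dx\Big|\le Ce^{-|y|}\delta w^2(1+|\xi|).
\]
Since $\tau$ is bounded below, \eqref{eq:fourier} gives $D(\rho)\le C\delta^2w^3=Cc_1^2w^{2s+3}$. Take $w=n^{-1/(2s+3)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We may take $\Sigma=I_p$. We use the notation of Lemma~\ref{lem:mehler}.

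\textbf{Lower bounds.} Fix $\rho\in(r_*,1)$ and $\epsilon,h>0$. Put $E=(1+\epsilon)\log n/\vartheta(\rho)$, $\omega^2=(1+\epsilon)E$ and $\chi(z)=e^{-z^2/(2h^2)}$. Let $\zeta$ be a smooth cutoff that equals $1$ on $[-3,3]$ and vanishes outside $[-4,4]$. Define
\[
\psi(z)=\zeta\big(z/\sqrt{\log n}\big)\cdot\big[(1-\mathsf P_E)(\chi\cos(\omega\,\cdot))\big](z),\qquad g_\pm=g_0\pm\frac{L\psi}{\|\psi^{(s)}\|_2}.
\]
By Lemma~\ref{lem:mehler}(b), the term $\mathsf P_E(\chi\cos(\omega\,\cdot))$ and each of its derivatives are $O(n^{-c})$. Hence
\begin{align}\label{eq:sep}
\|g_\pm-g_0\|=(1+o(1))\,L\omega^{-s}\,\|\chi\|/\|\chi\|_2 ,
\end{align}
and $\|g_\pm-g_0\|_2=O(\omega^{-s})\le d_n$. On the support of $\psi$ we have $g_0'\ge ce^{-\gamma|z|}\ge n^{-o(1)}$ and
\[
|g_\pm'-g_0'|\le C\omega^{1-s}(1+|z|)\chi+O(n^{-c}).
\]
Since $s\ge2$, the links $g_\pm$ are increasing for large $n$. They agree with $g_0$ near $\pm\infty$, so $g_\pm\in\mathcal S_n$.

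Modify $g_0$ and $g_\pm$ by holding them constant beyond $\pm4\sqrt{\log n}$. This changes the law of the sample by $o(1)$ in total variation. It leaves their differences unchanged and allows $q=n^{-o(1)}$. The modified channels satisfy the condition of Theorem~\ref{thm:reduction}(ii), with $f_*$ logistic. By Lemma~\ref{lem:mehler}(a),
\[
\E(A\psi)^2\le Ce^{-\vartheta(\rho)E}+C\phi\big(3\sqrt{\log n}\big)\le Cn^{-1-\epsilon},
\]
where the second term accounts for the cutoff. Thus $nD(\rho)\to0$, and the mixtures under $g_0$, $g_+$ and $g_-$ are within $o(1)$ of each other in total variation.

Given $t<1$, choose $\rho$ close to $r_*$ and $\epsilon,h$ small. Then \eqref{eq:sep} exceeds $t\varepsilon_n^*$ for large $n$. The pair $(g_+,g_-)$ gives the lower bound in (i), and the pair $(g_0,g_+)$ gives that in (ii).

\textbf{Estimating the direction.} The number $M$ of ways to change at most $\sqrt{d_n}\,n$ responses is $e^{o(n)}$. Set aside three blocks of size $N$, where $N=o(n)$, $N\ge n/\log n$ and $N/\log(2M)\to\infty$.

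For $g\in\mathcal S_n$, couple the remaining responses with responses generated under $g_0$ from the same covariates. By Markov's inequality, they differ in at most $\sqrt{d_n}\,n$ places with probability tending to one. Apply the estimator of Lemma~\ref{lem:SE} to every such modification of the observed responses. Select one of the results by Lemma~\ref{lem:select}, using the first block and $\zeta(y)=y$. This gives $\hat u$ with $\mu:=\hat u^\top u\ge\sqrt{r_*}-o_P(1)$, uniformly in $g$ and $u$.

Let $\hat\mu$ be the average of $Y_iX_i^\top\hat u$ over the second block, divided by the estimate $\hat a$ of Section~\ref{sec:deconv}, computed outside the three blocks. By Lemma~\ref{lem:index}, $\hat\mu=\mu+O_P(N^{-1/2})$. Fix $\rho\in(0,r_*)$. With probability tending to one $\hat\mu^2>\rho$, and on the third block we put
\[
T_i=(\sqrt\rho/\hat\mu)\,X_i^\top\hat u+\sqrt{1-\rho/\hat\mu^2}\;G_i
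\]
with new standard normal variables $G_i$. Given the other observations, $T_i$ is standard normal, and its correlation with $Z_i$ is $\sqrt\rho+O_P(N^{-1/2})$. The Hermite expansion of $g$ shows that $\E[Y_i\mid T_i]$ differs from $Ag(T_i)$ by $O_P(N^{-1/2})$ in $L^2$.

\textbf{Estimating the link.} Put $\psi=g-g_0$, $E=(1-\epsilon)\log n/\vartheta(\rho)$ and $\omega^2=(1-\epsilon)E$. Define
\[
\hat\psi=\sum_{j:E_j\le E}\frac{e_j}{N\lambda_j}\sum_i\{Y_i-Ag_0(T_i)\}\,Ae_j(T_i).
\]
By Lemma~\ref{lem:mehler}(a), the $j$th coefficient estimates $\int\psi e_j$ with conditional mean squared error $O_P(1)/(N\lambda_j)$, uniformly in $j$. There are $O(\log n)$ terms, and each has $\lambda_j\ge cn^{-1+\epsilon}$. Hence $\|\hat\psi-\mathsf P_E\psi\|_2=O_P(n^{-\epsilon/3})$.

Choose $k$ equal to $1$ on $[-1+\epsilon,1-\epsilon]$, and let $\hat g=g_0+K_\omega*\hat\psi$. Then
\[
\hat g-g=K_\omega*(\hat\psi-\mathsf P_E\psi)-K_\omega*(1-\mathsf P_E)\psi+(K_\omega*\psi-\psi).
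\]
On $[-1,1]$, the second term is $o(\omega^{-s})$ by Lemma~\ref{lem:mehler}(c). The third has norm at most $L\{(1-\epsilon)\omega\}^{-s}$ by Plancherel's theorem. Taking $\rho$ close to $r_*$ and $\epsilon$ small proves the upper bound in (i).

For (ii), let $1<t'<t$ and tune $\hat g$ to have error at most $t'\varepsilon_n^*$. Reject when $\|\hat g-g_0\|\ge(t-t')\varepsilon_n^*$. Under $g_0$ this norm is $O_P(n^{-\epsilon/3})$, so both error probabilities tend to zero.
\end{proof}

\section{Technical Lemmas}

The first lemma uses second moment identities of the kind employed in \cite{KV,CLM}.

\begin{lemma}\label{lem:index}
Let $p$ and $\Sigma$ be as in Theorem~\ref{thm:rate}. Suppose that $\E[Y^4\mid X]\le C$ and $a:=\E[ZY]\ge c$; the latter holds on $\cG$. Given the first $n_1$ observations, the variables of Section~\ref{sec:deconv} satisfy $T_i=\mu Z_i+\sigma G_i$ for $i>n_1$, with $G_i\sim\cN(0,1)$ independent of $(Y_i,Z_i)$. Uniformly under these conditions,
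\[
\hat a-a=O_P(n^{-1/2}),\qquad\mu-1=O_P(n^{-1/2}),\qquad\hat\sigma^2-\sigma^2=O_P(\sqrt p/n),
\]
and $\hat\sigma^2\le C\tau^2$ with probability tending to one.
\end{lemma}

\begin{proof}
By equivariance, let $\Sigma=I_p$ and let $u$ be the first coordinate vector. Write $\hat b=(b_1,b_\perp)$, so that $\mu=b_1/\hat a$ and $\sigma=|b_\perp|/\hat a$. It suffices to show that $b_1$ and $\hat a$ equal $a+O_P(n^{-1/2})$ and that $|b_\perp|^2=\hat v+O_P(\sqrt p/n)$. The bound on $\hat\sigma^2$ then follows from the definition of $\hat v$.

For known $\Sigma$, these claims follow from $b_1=\overline{ZY}$ and $|b_\perp|^2=\overline{Y^2}\chi^2_{p-1}/n_1$.

For unknown $\Sigma$, let $z$ be the first column of the design. Write the response vector as $a_nz+e$ with $e\perp z$, so that $a_n=a+O_P(n^{-1/2})$. The other columns are independent of $(z,e)$. Their regression coefficients on $z$ are independent of $b_\perp$, so $b_1-a_n$ is conditionally $\cN(0,|b_\perp|^2/|z|^2)$.

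Let $x\sim\cN_{p-1}(0,I)$ collect the components of those columns along $e$. Let $W$ be the Gram matrix of their components orthogonal to $z$ and $e$. It is an independent Wishart matrix with $n_1-2$ degrees of freedom. By the Sherman--Morrison formula,
\[
b_\perp=\frac{|e|W^{-1}x}{1+x^\top W^{-1}x},\qquad(n_1-p)\hat s^2=\frac{|e|^2}{1+x^\top W^{-1}x}.
\]
Rotating $x$ to a coordinate axis and inverting $W$ in blocks gives
\[
|b_\perp|^2=|e|^2\,\frac{S_1(1+S_3/S_4)}{(S_1+S_2)^2},\qquad(n_1-p)\hat s^2=\frac{|e|^2S_2}{S_1+S_2},
\]
where $S_1,\dots,S_4$ are chi-squared with $p-1$, $n_1-p$, $p-2$ and $n_1-p+1$ degrees of freedom. Since $\chi_m^2=m+O_P(\sqrt m)$, we obtain $\hat s^2=|e|^2/n_1+O_P(n^{-1/2})$ and $|b_\perp|^2=\hat v+O_P(\sqrt p/n)$. Finally, $\hat a^2=a_n^2|z|^2/n_1+O_P(n^{-1/2})$.
\end{proof}

\begin{lemma}\label{lem:bump}
Let $m=\lceil s\rceil$. For every integer $J\ge1$ there is $\psi$ with $m$ continuous derivatives and support in $[-1,1]$ such that $|\psi|\le1$, $\|\psi\|\ge c$, $|\psi^{(l)}|\le CJ^l$ for $l\le m$, and
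\[
\int x^j\psi(x)^i\,dx=0\qquad\text{whenever $i$ is odd and }i+j\le J .
\]
\end{lemma}

\begin{proof}
Put $\ell=(2m+3)J$ and $\psi(\cos\theta)=\sin^{2m+1}\theta\,\cos\ell\theta$ for $\theta\in[0,\pi]$. Since $d/dx=-(\sin\theta)^{-1}d/d\theta$, we have $|\psi^{(l)}|\le C\ell^l\sin^{2m+1-2l}\theta$ for $l\le m$. The norm $\|\psi\|$ is positive for each $\ell$ and has a positive limit as $\ell\to\infty$. The integral in the lemma equals
\[
\int_0^\pi\cos^j\theta\,\sin^{(2m+1)i+1}\theta\cdot\cos^i\ell\theta\,d\theta .
\]
For odd $i$, the first factor is a cosine polynomial of degree at most $(2m+1)J+1<\ell$. The factor $\cos^i\ell\theta$ contains only frequencies that are at least $\ell$. The integral is therefore zero.
\end{proof}

For the last lemma, fix $\rho\in(0,1)$ and put $b=\sqrt{1-\rho^2}$ and $A\psi(t)=\E[\psi(Z)\mid T_\rho=t]$. The operator $\mathsf H=-d^2/dz^2+z^2/b^2$ on $L^2(\R)$ has an orthonormal eigenbasis $(e_j)_{j\ge0}$ of rescaled Hermite functions, with eigenvalues $E_j=(2j+1)/b$. Let $\mathsf P_E$ be the projection onto the span of those $e_j$ with $E_j\le E$.

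\begin{lemma}\label{lem:mehler}
Fix $\epsilon\in(0,1)$ and $h>0$, and let $E\to\infty$.
\begin{enumerate}
\item[(a)] The variables $Ae_j(T_\rho)$ are orthogonal, with second moments $\lambda_j=c_\rho e^{-\vartheta(\rho)E_j}$ for some $c_\rho>0$.
\item[(b)] If $\omega^2=(1+\epsilon)E$ and $\chi(z)=e^{-z^2/(2h^2)}$, then $\mathsf P_E(\chi\cos(\omega\,\cdot))$ and each of its derivatives are $O(e^{-cE})$ in $L^2(\R)$ and in $L^\infty(\R)$.
\item[(c)] If $\omega^2=(1-\epsilon)E$, then $\sup_{|x|\le1}\|(1-\mathsf P_E)K_\omega(x-\cdot)\|_2=O(\omega^{-m})$ for every $m$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Mehler's formula, the kernel of $e^{-\lambda\mathsf H}$ is a constant multiple of
\[
\exp\Big(-\frac{(z-z')^2}{4b\tanh(\lambda/b)}-\frac{\tanh(\lambda/b)\,(z+z')^2}{4b}\Big).
\]
At $\lambda=\vartheta(\rho)$ we have $\tanh^2(\lambda/b)=(1-\rho)/(1+\rho)$. The kernel is then proportional to the density of a standard normal pair $(Z,Z')$ with correlation $\rho$. Since $\E[Ae_j(T_\rho)Ae_l(T_\rho)]=\E[e_j(Z)e_l(Z')]$, this proves (a).

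For (b), let $v=\chi e^{\pm\ii\omega z}$. A Gaussian integral gives
\[
\|\mathsf P_Ev\|_2^2\le e^{\lambda E}\langle v,e^{-\lambda\mathsf H}v\rangle=C_\lambda\exp\Big(\lambda E-\frac{\omega^2}{h^{-2}+\{b\tanh(\lambda/b)\}^{-1}}\Big).
\]
The exponent is $\{-\epsilon\lambda+O(\lambda^2)\}E$, which is at most $-cE$ for a small fixed $\lambda$. On the span of the first $O(E)$ Hermite functions, differentiation raises the index by at most one and multiplies the norm by $O(\sqrt E)$. This gives the $L^2$ bounds, and Sobolev's inequality gives the $L^\infty$ bounds.

For (c), let $\zeta$ be a smooth, compactly supported function equal to $1$ on $[-2,2]$. Since $K$ is a Schwartz function, replacing $K_\omega(x-\cdot)$ by $\zeta K_\omega(x-\cdot)$ changes it by $O(\omega^{-m})$ in $L^2$ for every $m$. The latter function is a superposition, with total weight $O(\omega)$, of the functions $\zeta e^{\ii\xi z}$ with $|\xi|\le\omega$. We have
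\[
(\mathsf H-\xi^2)(\zeta e^{\ii\xi z})=(-\zeta''-2\ii\xi\zeta'+z^2\zeta/b^2)e^{\ii\xi z}.
\]
Iterating gives $\|(\mathsf H-\xi^2)^m(\zeta e^{\ii\xi z})\|_2\le C_m\omega^m$. On the range of $1-\mathsf P_E$ we have $\mathsf H-\xi^2\ge\epsilon E$. Hence
\[
\|(1-\mathsf P_E)(\zeta e^{\ii\xi z})\|_2\le C_m\omega^m(\epsilon E)^{-m}=O(\omega^{-m}).
\]
As $m$ is arbitrary, (c) follows.
\end{proof}

\end{document}
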